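\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\BO}[1]{O\left(#1\right)}
\newcommand{\BTO}[1]{\tilde{O}\left(#1\right)}
\newcommand{\BT}[1]{\Theta\left(#1\right)}
\newcommand{\BOM}[1]{\Omega\left(#1\right)}
\newcommand{\T}{\hspace*{0.6cm}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Path Problems on Tensor Core Units with\\ $O(1/\epsilon)$ Matrix Products and $n^{2+\epsilon}$ Extra Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $(m,\ell)$-TCU model of Chowdhury, Silvestri and Vella, a tensor unit multiplies a tall matrix by a $\sqrt m\times\sqrt m$ matrix in linear time, plus a latency $\ell$ per call. Repeated squaring for transitive closure and Seidel's algorithm for unweighted undirected distances make $\Theta(\log n)$ calls on an $n$-vertex graph, even when the whole adjacency matrix fits in the unit.

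We show that this logarithm can be avoided. For $n=\sqrt m$, any fixed $\epsilon>0$, and words of $\Omega(\log n)$ bits, we solve both problems with high probability using $O(1/\epsilon)$ calls and $O(n^{2+\epsilon})$ time apart from latency. For all $n\ge\sqrt m$ the running time is $O(n^3/\sqrt m+\ell n^2/m+n^{2+\epsilon})$. The same method reduces all pairs shortest distances in directed graphs with nonnegative integer lengths to $O(1/\epsilon)$ min-plus products and $O(n^{2+\epsilon})$ randomized time. We also prove that monotone straight-line programs, which include the known TCU algorithm for transitive closure, cannot do this: with $\rho$ rounds of products they need $\Omega(n^3/(8^\rho\log^4 n))$ time, even if randomized.
\end{abstract}

\section{Introduction}

Hardware accelerators for deep learning offer dense matrix multiplication as a single instruction. The instruction has high throughput, but issuing it can be expensive. Chowdhury, Silvestri and Vella~\cite{CSV} captured both facts in the $(m,\ell)$-TCU model, where $m$ is the size of the tensor unit and $\ell$ is the latency of a call. They multiply two $n\times n$ matrices in time
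\begin{equation}\label{eq:mm}
\BO{\frac{n^3}{\sqrt m}+\frac{n^2}{m}\ell},
\end{equation}
or in time $\BO{(n^2/m)^{\omega_0}(m+\ell)}$ with a Strassen-like algorithm of exponent $2\omega_0$.

They also treat two path problems on $n$-vertex graphs. Their algorithm for transitive closure exceeds~\eqref{eq:mm} by an additive term $n^2\sqrt m$. Their algorithm for all pairs shortest distances (APSD) in unweighted undirected graphs is Seidel's, and it costs $\BT{\log n}$ products~\cite[Theorems 5 and 6]{CSV}.

The gap is clearest when $n=\sqrt m$. A product is then one call, whereas the known methods for the path problems either make $\BOM{\log n}$ calls or leave polynomially more than quadratic work to the CPU. There is a natural reason to expect this. A product only doubles the length of the paths found so far, and the CPU is not known to be able to perform even one doubling in nearly quadratic time.
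\emph{Do path problems need logarithmically many calls to the tensor unit?}

We show that the answer is yes for monotone straight-line programs and no in general. Let $2\le k\le\log_2 n$ be an integer and let $n\ge\sqrt m$. Our algorithms are randomized and use words of $\BOM{\log n}$ bits.

\begin{enumerate}
\item \textbf{A constant number of products.} All distances in a directed graph with nonnegative integer lengths can be computed with $2(k-1)$ min-plus products of size $n\times n$ and $\BTO{n^{2+1/k}}$ additional time (Theorem~\ref{thm:minplus}). For instance, two min-plus products and $\BTO{n^{2.5}}$ time suffice.

\item \textbf{Path problems at the price of one multiplication.} With an ordinary tensor unit, transitive closure and unweighted undirected APSD take time
\[
\BO{k^2\frac{n^3}{\sqrt m}+k\frac{n^2}{m}\ell}+\BTO{n^{2+1/k}},
\]
and only $2(k-1)$ calls if $n=\sqrt m$ (Theorem~\ref{thm:tcu}). This matches~\eqref{eq:mm} whenever $n\ge m^{1/2+\delta}$ or $\ell\ge m^{1+\delta}$ for a fixed $\delta>0$.

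\item \textbf{A lower bound for monotone programs.} A straight-line program that computes transitive closure with AND, OR and $\rho$ rounds of Boolean products has size $\BOM{n^3/(8^\rho\log^4 n)}$ (Theorem~\ref{thm:lb}). The bound holds for randomized programs, and for them it is tight up to polylogarithmic factors as long as it exceeds $n^2$.
\end{enumerate}

Thus each further round gains a monotone program a constant factor, while each further pair of products lowers the exponent of our algorithms. In particular, for $n=\sqrt m$ and $m^{1+\delta}\le\ell\le m^{3/2-\delta}$, transitive closure takes $\BO{\ell}$ time, and the best monotone program takes $\BT{\ell\log m}$ time.

Our algorithms measure progress by the number of sources whose shortest path trees are known, and the lengths of the paths play no role. Suppose that we know the trees of a random sample of sources. A path that occurs in many trees then occurs in a known one, and two products extend all these paths by one edge at each end. Every other path occurs in few trees, so the CPU can afford to try all its listed continuations for every source that uses it. In this way two products enlarge the sample by a factor $n^{1/k}$.

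Section~\ref{sec:prelim} fixes the model and the notation, Section~\ref{sec:algos} gives the algorithms, and Section~\ref{sec:mono} proves the lower bound.

\subsection{Previous results}

\paragraph{Tensor core units.} The model of~\cite{CSV} has since been used for similarity search~\cite{AS}, and prefix sums have been studied on related hardware~\cite{WGZ}. We know of no published improvement of its bounds for path problems. An easy one is to close the diagonal blocks in the transitive closure algorithm of~\cite{CSV} by repeated squaring and to update all other blocks with products. This reduces the additive term to $(n/\sqrt m)(m+\ell)\log m$. Against this variant, our result for transitive closure is a gain only when $n=o(\sqrt m\log m)$ and the latency is high. For APSD, we remove the logarithm from the latency term for every $n\ge\sqrt m$.

\paragraph{Closures and products.} Transitive closure and shortest distances have the same sequential complexity as the Boolean and the min-plus product, respectively~\cite{FM,Munro,AHU}. These reductions are recursive. They bound the total cost of many products of different sizes, which are arranged in at least $\log_2 n$ dependent rounds. Repeated squaring and Seidel's algorithm~\cite{Seidel} use $\BT{\log n}$ products of full size. The hub sampling of Ullman and Yannakakis~\cite{UY} lets one stop squaring early, but constantly many squarings then save only a constant factor of CPU time. Fast matrix multiplication is not known to bring the CPU to $n^{2+\epsilon}$ either: the best announced exponent is $9/4$~\cite{OpenAI}. To our knowledge, no earlier reduction combines $\BO{1}$ products with $\BO{n^{2+\epsilon}}$ other work.

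\paragraph{Techniques.} Pruning Dijkstra's algorithm with the extension lists of a subpath is the idea behind the locally shortest paths of Demetrescu and Italiano~\cite{DI}. It gives quadratic time for random edge lengths~\cite{PSSZ}, but cubic time in the worst case. Nested samples of sources are standard (see e.g.~\cite{TZ}), and Mao~\cite{Mao} uses paths from random sources to detect congested vertices. What is new here is the choice of the subpath whose list is scanned, which makes the lists both computable by two products and rarely used. Finding witnesses of a product by sampling is due to Seidel and to Alon and Naor~\cite{Seidel,AN}, and reducing undirected distances modulo a constant also comes from~\cite{Seidel}. Recovering a small set from its power sums is classical.

Our lower bound adapts Razborov's approximation method, in the form used for triangles~\cite{Razborov,AB}, to circuits with matrix product gates. The monotone depth bound for connectivity~\cite{KW} and its semiring versions~\cite{FKR} do not apply to our setting, since the computation between two products may have any depth.

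\section{Preliminaries}\label{sec:prelim}

The notation $\BTO{\cdot}$ hides factors polylogarithmic in $n$, and \emph{with high probability} means with probability $1-\BO{1/n}$.

\subsection[The (m,l)-TCU model]{The $(m,\ell)$-TCU model}

The $(m,\ell)$-TCU of~\cite{CSV} is a RAM with one more instruction, named a \emph{call}. For any $r\ge\sqrt m$, a call multiplies an $r\times\sqrt m$ integer matrix by a $\sqrt m\times\sqrt m$ integer matrix in time $\BT{r\sqrt m+\ell}$. We assume throughout that $n\ge\sqrt m$, that the RAM has random bits, and that a word has at least $C\log n$ bits for a large enough constant $C$.

A \emph{Strassen-like algorithm} applies recursively a fixed bilinear matrix multiplication scheme over the integers. As in~\cite{CSV}, we write its cost on $n\times n$ matrices as $\BO{(n^2)^{\omega_0}}$, with $\omega_0>1$. Products with the same right operand can share their calls, which gives the following form of \cite[Theorems 1 and 2]{CSV}.

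\begin{lemma}\label{lem:batch}
Let $X_1,\dots,X_q,Y$ be $n\times n$ matrices with entries in $\{0,\dots,2n\}$. All products $X_iY$ can be computed with $\lceil n/\sqrt m\rceil^2$ calls in time $\BO{qn^3/\sqrt m+\ell n^2/m}$. With a Strassen-like algorithm they can be computed in time $\BO{(n^2/m)^{\omega_0}(qm+\ell)}$.
\end{lemma}
\begin{proof}
Cut $Y$ into $\sqrt m\times\sqrt m$ tiles, padding with zeros. For each tile, stack the $q$ slices of size $n\times\sqrt m$ that multiply it, and make one call of cost $\BO{qn\sqrt m+\ell}$. Adding the results costs no more than the calls.

For the second bound, run the $q$ recursions together down to matrices of side at most $\sqrt m$. At each of the $\BO{(n^2/m)^{\omega_0}}$ leaves the $q$ right operands coincide, so one call of cost $\BO{qm+\ell}$ suffices. The costs of the additions at the successive levels form a geometric series with sum $\BO{qm(n^2/m)^{\omega_0}}$.
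\end{proof}

\subsection{Canonical shortest path trees}

Let $G=(V,E)$ be a directed graph without loops on $V=\{1,\dots,n\}$, with integer lengths $w(y,v)\ge0$ and distances $d(u,v)$. We assume that \emph{no cycle has length zero}. To ensure this in $\BO{n^2}$ time, contract the strongly connected components of the zero-length edges, keep the shortest of any parallel edges, and add isolated vertices to restore the count $n$. Transitive closure is then the case of an acyclic graph with $w=0$. Unweighted undirected APSD is the case of a symmetric graph with $w=1$.

For $v\ne u$ reachable from $u$, define
\[
\Pi(u,v)=\{y:(y,v)\in E,\ d(u,y)+w(y,v)=d(u,v)\},\qquad p(u,v)=\min\Pi(u,v).
\]
A cycle of edges $(p(u,v),v)$ would have length zero. Hence these edges form a shortest path tree $T_u$ rooted at $u$, the \emph{canonical tree} of $u$. Computing $T_u$ always includes computing the distances from $u$. Canonical trees agree with each other in the following sense.

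\begin{lemma}\label{lem:consistent}
If $x$ is a proper ancestor of $v$ in $T_u$, then $p(x,v)=p(u,v)$. Consequently, the path from $x$ to $v$ is the same in $T_u$ and in $T_x$.
\end{lemma}
\begin{proof}
The tree path from $x$ to $v$ is a shortest path, so $p(u,v)\in\Pi(x,v)$. For every $y\in\Pi(x,v)$,
\[
d(u,y)+w(y,v)\le d(u,x)+d(x,y)+w(y,v)=d(u,x)+d(x,v)=d(u,v).
\]
So $\Pi(x,v)$ is a subset of $\Pi(u,v)$ that contains its minimum. The second claim follows by applying the first along the path.
\end{proof}

We write $L(x,y)$ for the set of sources $u$ such that $x$ is a proper ancestor of $y$ in $T_u$. This set depends only on the graph and on the numbering of its vertices.

\section{Algorithms}\label{sec:algos}

\subsection{Growing trees from sampled sources}\label{sec:grow}

Let $S'\subseteq V$ be a set of sources whose canonical trees are known. We use three notions relative to $S'$.
\begin{itemize}
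\item A pair $(x,y)$ is \emph{marked} if $x=y$ or $L(x,y)\cap S'\ne\emptyset$.
\item A pair $(x,y)$ is \emph{near} if it is marked, or if there is an edge $(x,z)$ such that $(z,y)$ is marked and $d(x,y)=w(x,z)+d(z,y)$.
\item An \emph{extension table} gives, for each pair $(x,v)$, a set $Q(x,v)$ of at most five in-neighbors of $v$. It must satisfy $p(x,v)\in Q(x,v)$ whenever $p(x,v)$ is defined and $(x,p(x,v))$ is near.
\end{itemize}
Matrix products will be used only to build extension tables. Everything else is done by the CPU, starting with the marked pairs.

\begin{lemma}\label{lem:mark}
Given the trees $T_s$ for $s\in S'$, all marked pairs and their distances can be found in $\BO{n^2}$ time.
\end{lemma}
\begin{proof}
Record the pairs $(y,y)$, and traverse each $T_s$ in depth-first order. On entering $y$ with stack $s=x_0,\dots,x_t=y$, record $(x_0,y),(x_1,y),\dots$ until a pair that is already recorded is met. The distances are $d(x_i,y)=d(s,y)-d(s,x_i)$.

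After each such scan the following invariant holds: if $(x,y)$ is recorded, then so is $(x',y)$ for every $x'$ on the path from $x$ to $y$ in $T_x$. Indeed, by Lemma~\ref{lem:consistent}, for $x=x_i$ that path is $x_i,\dots,x_t$. Hence stopping early misses nothing. There are at most $n^2$ scans, and every step of a scan but the last records a new pair.
\end{proof}

From an extension table we form the lists
\[
R(x,y)=\{v:y\in Q(x,v)\},\qquad\text{which satisfy}\quad\sum_y|R(x,y)|\le5n\quad\text{for every }x.
\]
Let $u$ be any source, and let $u=x_0,\dots,x_t=y$ be the path to $y$ in $T_u$. We choose on this path an \emph{anchor} $a(u,y)$. If $(u,y)$ is marked, the anchor is $u$. Otherwise $(x_0,y)$ is unmarked and $(x_t,y)$ is marked, so a binary search finds an $i$ with $(x_i,y)$ unmarked and $(x_{i+1},y)$ marked. The anchor is then $x_i$. In both cases the pair $(a(u,y),y)$ is near.

Procedure \textsc{Search} in Figure~\ref{fig:algo} is Dijkstra's algorithm, except that at $y$ it relaxes only the edges into $R(a(u,y),y)$. Ties in distance are broken by a fixed topological order $\sigma$ of the graph of zero-length edges.

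\begin{figure}[t]
\centering
\framebox{\begin{minipage}{0.92\textwidth}\small
\textsc{All-Trees}$(G,k)$
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $D\leftarrow\lceil n^{1/k}\rceil$;\quad $S_0\leftarrow V$
\item \textbf{for} $j\leftarrow1$ \textbf{to} $k-1$ \textbf{do} put each vertex of $S_{j-1}$ in $S_j$ independently with probability $1/D$
\item compute $T_u$ for each $u\in S_{k-1}$ as in \textsc{Search}, but relaxing all edges
\item \textbf{for} $j\leftarrow k-2$ \textbf{downto} $0$ \textbf{do}
\item \T find the marked pairs for $S'=S_{j+1}$
\item \T build an extension table for $S'$ and its lists $R$ \hfill(two matrix products)
\item \T \textbf{for} $u\in S_j$ \textbf{do} $T_u\leftarrow\textsc{Search}(u)$
\end{enumerate}
\textsc{Search}$(u)$
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $\mathit{dist}[u]\leftarrow0$;\quad $\mathit{dist}[v]\leftarrow\infty$ for $v\ne u$
\item \textbf{while} some unsettled vertex has finite $\mathit{dist}$ \textbf{do}
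\item \T settle the unsettled vertex $y$ with lexicographically least $(\mathit{dist}[y],\sigma(y))$
\item \T find the anchor $a$ on the path from $u$ to $y$ given by $\mathit{parent}$
\item \T \textbf{for} each unsettled $v\in R(a,y)$ \textbf{do}
\item \T\T replace $(\mathit{dist}[v],\mathit{parent}[v])$ by $(\mathit{dist}[y]+w(y,v),\,y)$ if this is lexicographically smaller
\end{enumerate}
\end{minipage}}
\caption{Computing all canonical trees with $k-1$ extension tables.}
\label{fig:algo}
\end{figure}

\begin{lemma}\label{lem:search}
Given the marked pairs and an extension table for $S'$, \textsc{Search}$(u)$ computes $T_u$. If $S\subseteq V$ and $\mu\ge1$ satisfy $|L(x,y)\cap S|\le\mu$ for every unmarked pair $(x,y)$, then the searches from all $u\in S$ take $\BTO{\mu n^2}$ time in total.
\end{lemma}
\begin{proof}
We first show that no tree edge is skipped. Let $v$ be a child of $y$ in $T_u$, and let $a=a(u,y)$. Since $a$ is a proper ancestor of $v$, Lemma~\ref{lem:consistent} gives $p(a,v)=y$. The pair $(a,y)$ is near, so $y\in Q(a,v)$, that is, $v\in R(a,y)$.

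Order the vertices reachable from $u$ by the key $(d(u,v),\sigma(v))$. Keys increase along the edges of $T_u$, so $u$ comes first. We show by induction that the vertices are settled in this order, with the right distances and parents. Let $v\ne u$ be the next one. Its parent $p(u,v)$ has been settled with the right tree path, so the edge from $p(u,v)$ to $v$ has been relaxed. Any other relaxed edge $(y,v)$ offers a larger distance, or else $y\in\Pi(u,v)$ and $y>p(u,v)$. Thus $v$ has the right distance and parent. Tentative distances are lengths of walks, so every other unsettled vertex has a larger tentative key, and $v$ is settled next. For the same reason, unreachable vertices are never settled.

For the time bound, let each settled vertex store its depth and its $2^i$-th ancestors. Finding an anchor and relaxing an edge then take $\BTO{1}$ time each, and it remains to count relaxations. If $(a(u,y),y)$ is marked, the anchor is $u$. These cases contribute at most $\sum_u\sum_y|R(u,y)|\le5n^2$. The list of an unmarked pair $(x,y)$ is scanned only by sources in $L(x,y)\cap S$, at most once by each. These cases contribute at most $\mu\sum_{x,y}|R(x,y)|\le5\mu n^2$.
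\end{proof}

Procedure \textsc{All-Trees} applies this step to a chain of random samples $S_{k-1}\subseteq\dots\subseteq S_0=V$.

\begin{lemma}\label{lem:all}
Let $2\le k\le\log_2n$. If its $k-1$ extension tables are built correctly, \textsc{All-Trees} computes all canonical trees. Apart from building the tables, it takes $\BTO{n^{2+1/k}}$ time with high probability.
\end{lemma}
\begin{proof}
Correctness follows from Lemmas~\ref{lem:mark} and~\ref{lem:search}. The size of $S_{k-1}$ is binomial with mean $n/D^{k-1}\le D$, so it is $\BO{D+\log n}$ with high probability. Hence the first trees cost $\BTO{Dn^2}$.

Put $\mu=4D\ln n$, and recall that the sets $L(x,y)$ do not depend on the samples. Given $S_j$, a pair with $|L(x,y)\cap S_j|>\mu$ is unmarked for $S_{j+1}$ with probability at most $(1-1/D)^\mu\le n^{-4}$. By a union bound over all pairs and all $j$, with high probability the hypothesis of Lemma~\ref{lem:search} holds in every iteration. Each iteration then costs $\BTO{Dn^2}$.
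\end{proof}

\subsection{Shortest distances with min-plus products}

The min-plus product is $(X\star Y)[x,v]=\min_y\,(X[x,y]+Y[y,v])$. It gives an extension table directly. Let $W$ hold the edge lengths and let $K$ hold the distances of the marked pairs, with $\infty$ in all other entries. We compute
\[
H=\min\{K,\;W\star K\}
\]
entrywise. Then we let $Q(x,v)$ consist of the least $y$ that minimizes $H[x,y]+W[y,v]$, or be empty if the minimum is infinite. To find it, we take the min-plus product of the matrices with entries $(n+1)H[x,y]+y$ and $(n+1)W[y,v]$, and reduce the result modulo $n+1$.

\begin{theorem}\label{thm:minplus}
Let $2\le k\le\log_2n$. All distances in an $n$-vertex directed graph with nonnegative integer lengths, each fitting in a word, can be computed with $2(k-1)$ min-plus products of $n\times n$ matrices and, with high probability, $\BTO{n^{2+1/k}}$ additional time. The output is always correct.
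\end{theorem}
\begin{proof}
We have $H[x,y]\ge d(x,y)$ for all pairs, with equality for near pairs. Suppose that $(x,p(x,v))$ is near. Then the minimum of $H[x,y]+W[y,v]$ is $d(x,v)$, it is attained at $y=p(x,v)$, and every minimizer lies in $\Pi(x,v)$. So the least minimizer is $p(x,v)$. Thus $Q$ is an extension table, and Lemma~\ref{lem:all} applies.
\end{proof}

\subsection{Smallest witnesses}\label{sec:witness}

An ordinary tensor unit does not compute minima. We recover the ones we need by numbering the vertices at random.

Fix an integer $2\le\Delta\le n$ and put $c=\lceil4\log_\Delta n\rceil$. Cut $\{1,\dots,n\}$ into consecutive \emph{blocks}, where the block that follows the first $t$ numbers has size $\max\{1,\lfloor t/\Delta\rfloor\}$ and the last block is truncated. Once $t\ge\Delta$, each full block increases $t$ by a factor of at least $1+1/(2\Delta)$. So there are $b=\BO{\Delta\log n}$ blocks. A numbering of the vertices is \emph{good} if, for every set $\Pi(x,v)$, the first block that meets it contains at most $c$ of its elements.

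\begin{lemma}\label{lem:good}
A uniformly random numbering is good with probability at least $1-1/n$.
\end{lemma}
\begin{proof}
As a set of vertices, $\Pi=\Pi(x,v)$ does not depend on the numbering. Fix a block $J$ with $|J|>c$, preceded by $t$ numbers. Then $|J|\le t/\Delta$. Condition on which elements of $\Pi$ get a number at most $t+|J|$, and let there be $j$ of them. For $J$ to violate the requirement, we need $j>c$ and all $j$ elements in $J$. This has probability at most $(|J|/(t+|J|))^j\le\Delta^{-c}\le n^{-4}$. There are at most $n^3$ choices of $x$, $v$ and $J$.
\end{proof}

Let $A$ be the adjacency matrix of $G$, and let $X$ be an $n\times n$ matrix with $0/1$ entries. A \emph{witness} of $(x,v)$ in $X$ is a $y$ with $X[x,y]=A[y,v]=1$. We call $(x,v)$ \emph{easy} if it has a witness and the first block containing one contains at most $c$ of them.

Take a prime $P$ with $n<P\le2n$. For each block $J$ and each $0\le i\le c$, define
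\[
X^{J,i}[x,y]=\begin{cases}X[x,y]\cdot(y^i\bmod P)&\text{if }y\in J,\\0&\text{otherwise.}\end{cases}
\]
Modulo $P$, the entry $(X^{J,i}A)[x,v]$ is the $i$-th power sum of the witnesses of $(x,v)$ in $J$. All these products have the same right operand, so they can share their calls.

\begin{lemma}\label{lem:witness}
Given at most five matrices $X$, the smallest witness of every easy pair in each of them can be found, with probability $1-\BO{n^{-2}}$, within either of the following bounds:
\begin{enumerate}
\item[(a)] $\lceil n/\sqrt m\rceil^2$ calls and time $\BO{c\,n^3/\sqrt m+\ell n^2/m}+\BTO{\Delta n^2}$;
\item[(b)] time $\BO{(n^2/m)^{\omega_0}(bcm+\ell)}+\BTO{\Delta n^2}$, using a Strassen-like algorithm.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that the products $X^{J,i}A$ are known. Those with $i=0$ count the witnesses in each block. They identify the easy pairs and, for each of them, the first block with a witness and the number $j\le c$ of witnesses in it. Since $j\le n<P$, Newton's identities turn the first $j$ power sums into the polynomial $\prod_y(Z-y)\in\mathbb F_P[Z]$, where $y$ ranges over these witnesses. Its roots can be found in expected time polynomial in $j$ and $\log P$~\cite{Rabin}. With restarts, this takes $\BTO{1}$ time and fails with probability at most $n^{-4}$. Decoding therefore costs $\BTO{\Delta n^2}$ in total.

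It remains to compute the products. Bound~(b) is Lemma~\ref{lem:batch} with $q=\BO{bc}$. For~(a), we use the first algorithm of that lemma and omit slices that are known to be zero. The rows of a tile of $A$ form a strip $I$ of $\sqrt m$ consecutive numbers, and only the blocks $J$ that meet $I$ contribute to its call. Blocks and strips are two partitions into intervals, so at most $b+\lceil n/\sqrt m\rceil$ pairs $(I,J)$ intersect. Each such pair contributes $\BO{c}$ slices of size $n\times\sqrt m$ to each of $\lceil n/\sqrt m\rceil$ calls. The total time is
\[
\BO{\Big(b+\frac n{\sqrt m}\Big)\cdot c\,n\sqrt m\cdot\frac n{\sqrt m}+\frac{n^2}m\ell}
=\BO{bc\,n^2+\frac{c\,n^3}{\sqrt m}+\frac{n^2}m\ell}.\qedhere
\]
\end{proof}

\subsection{Transitive closure and unweighted undirected APSD}

We now build extension tables with ordinary products. Below, $K\vee AK'$ denotes the $0/1$ matrix that indicates the nonzero entries of $K+AK'$.

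For transitive closure, let $K$ be the $0/1$ matrix of the marked pairs, and use the single matrix
\[
X=K\vee AK.
\]
For unweighted undirected APSD, let $K_r$ be the $0/1$ matrix of the marked pairs whose distance is congruent to $r$ modulo $5$, and use the five matrices
\[
X_r=K_r\vee AK_{r-1},\qquad r\in\mathbb Z_5.
\]
In both cases we apply Lemma~\ref{lem:witness}, and let $Q(x,v)$ contain the smallest witness of $(x,v)$ in each matrix in which this pair is easy.

\begin{lemma}\label{lem:table}
If the numbering is good, then in both cases $Q$ is an extension table.
\end{lemma}
\begin{proof}
Let $(x,p(x,v))$ be near. It suffices to find a matrix in which $p(x,v)$ is a witness of $(x,v)$ and all witnesses lie in $\Pi(x,v)$. Then $p(x,v)$ is the smallest witness, and its block is the first one that meets $\Pi(x,v)$. Since the numbering is good, the pair is easy.

For transitive closure, $X[x,y]=1$ exactly when $(x,y)$ is near. So $p(x,v)$ is a witness. Every witness is an in-neighbor of $v$ that is reachable from $x$, and hence lies in $\Pi(x,v)$ because $w=0$.

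For APSD, take $r\equiv d(x,v)-1\pmod5$. The pair $(x,p(x,v))$ is near and has distance $d(x,v)-1$, so $p(x,v)$ is a witness in $X_r$. Let $y$ be any witness in $X_r$. By the definition of $X_r$, there is an integer $t\equiv r\pmod 5$ that equals either $d(x,y)$, or $1+d(z,y)$ for a neighbor $z$ of $x$. As the graph is undirected and $y$ is adjacent to $v$,
\[
d(x,v)-1\le d(x,y)\le t\le d(x,y)+2\le d(x,v)+3.
\]
Only one integer in this range is congruent to $r$, so $t=d(x,v)-1$. Therefore $d(x,y)=d(x,v)-1$ and $y\in\Pi(x,v)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:tcu}
Let $n\ge\sqrt m$ and $2\le k\le\log_2n$. The transitive closure of an $n$-vertex directed graph, and all distances in an $n$-vertex unweighted undirected graph, can be computed with high probability in the $(m,\ell)$-TCU model with $2(k-1)\lceil n/\sqrt m\rceil^2$ calls and in time
\[
T(n)=\BO{k^2\frac{n^3}{\sqrt m}+k\frac{n^2}m\ell}+\BTO{n^{2+1/k}}.
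\]
With a Strassen-like algorithm, they can be computed with high probability in time
\[
T(n)=\BO{k\left(\frac{n^2}m\right)^{\omega_0}(m\log^2n+\ell)}+\BTO{n^{2+1/k}}.
\]
\end{theorem}
\begin{proof}
Number the vertices at random once, and then run \textsc{All-Trees} with independent random bits. By Lemmas~\ref{lem:all} to~\ref{lem:table}, with high probability all tables are correct, all canonical trees are found, and the work outside the tables is $\BTO{n^{2+1/k}}$.

Each of the $k-1$ tables needs two batches of products. The first consists of $AK$, or of the five products $AK_{r-1}$. After transposition they have the common right operand $A^T$, so Lemma~\ref{lem:batch} applies with $q\le5$. The second batch is that of Lemma~\ref{lem:witness}. For the first bound we use part~(a) with $\Delta=\lceil n^{1/k}\rceil$, so that $c\le4k$. For the second we use part~(b) with $\Delta=2$, so that $bc=\BO{\log^2n}$.
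\end{proof}

For constant $k$, the second bound removes the factor $\log n$ from the latency term of \cite[Theorem 6]{CSV}, at the price of one more logarithm in the other term. The first bound has no such price.

\begin{corollary}\label{cor:one}
Fix $\delta>0$ and let $n\ge\sqrt m$. If $n\ge m^{1/2+\delta}$ or $\ell\ge m^{1+\delta}$, then both problems of Theorem~\ref{thm:tcu} can be solved with high probability in time $\BO{n^3/\sqrt m+\ell n^2/m}$.
\end{corollary}
\begin{proof}
Put $\gamma=2\delta/(1+2\delta)$. If $n\ge m^{1/2+\delta}$, then $n^3/\sqrt m\ge n^{2+\gamma}$. Otherwise $\ell n^2/m\ge n^2m^\delta\ge n^{2+\gamma}$. Apply Theorem~\ref{thm:tcu} with a constant $k>1/\gamma$.
\end{proof}

\section{Relation with monotone programs}\label{sec:mono}

The algorithms above choose their operations by looking at the data. In contrast, repeated squaring and the transitive closure algorithm of~\cite{CSV} perform a fixed sequence of monotone operations. (An integer product of $0/1$ matrices followed by truncation at $1$ is a Boolean product.) We now determine how far algorithms of this kind can be improved.

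A \emph{monotone program} is a straight-line program that starts from the constants $0$ and $1$ and the off-diagonal entries of an adjacency matrix. An instruction computes the AND or the OR of two earlier values, or the Boolean product of two matrices of earlier values, of any dimensions. The \emph{size} is the number of values produced, where each entry of a product counts once. The \emph{level} of a value is the largest number of products on a chain of dependencies that ends at it, and the number of \emph{rounds} is the largest level. If the products are the calls of an $(m,\ell)$-TCU, a program of size $\Sigma$ with $\rho$ rounds takes time $\BOM{\Sigma+\rho(m+\ell)}$.

A \emph{randomized} monotone program is a distribution over programs that obey the same bounds on size and rounds. It computes transitive closure if, on every graph, all off-diagonal entries of its output are correct with probability at least $19/20$.

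Fix $\rho$, put $h=2^\rho+2$, and assume that $h\le n$. We use two random inputs.
\begin{itemize}
\item The \emph{path test} is a uniformly random sequence $\pi=(\pi_1,\dots,\pi_h)$ of distinct vertices. The graph consists of this directed path. Three given vertices all lie on it with probability at most $(h/n)^3$.
\item The \emph{cut test} is a uniformly random coloring $\chi:V\to\{0,1\}$. The graph has all edges $(a,b)$ with $a\ne b$ and $\chi(a)\le\chi(b)$. No vertex of color $1$ reaches one of color $0$.
\end{itemize}

An \emph{arc} is an ordered pair $(a,b)$ of distinct vertices. It \emph{holds on $\chi$} if $\chi(a)\le\chi(b)$. It \emph{holds on $\pi$ at level $j$} if $b$ follows $a$ on $\pi$ within $2^j$ steps. Let
\[
\lambda=\lceil100\ln n\rceil,\qquad\eta=(15/16)^\lambda\le n^{-6}.
\]
An \emph{approximator} is either the symbol $\top$, which always holds, or a set of at most $\lambda^2$ arcs, which holds when one of its arcs does. To every value $g$ we assign an approximator $\tilde g$, aiming at two properties:
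\begin{itemize}
\item[(P)] if $g=1$ on $\pi$, then $\tilde g$ holds on $\pi$ at the level of $g$;
\item[(C)] if $\tilde g$ holds on $\chi$, then $g=1$ on $\chi$.
\end{itemize}
The constants $0$ and $1$ get $\emptyset$ and $\top$, and the input for the edge $(a,b)$ gets $\{(a,b)\}$. For these values both properties are always true.

\begin{lemma}\label{lem:approx}
Let $g$ be a produced value whose operands have approximators. One can choose $\tilde g$ so that (P) is true for the operands and false for $g$ with probability $\BO{\lambda^4(h/n)^3}$, and (C) is true for the operands and false for $g$ with probability at most $n^2\eta$.
\end{lemma}
\begin{proof}
We first ignore the bound on the number of arcs. If the resulting set has more than $\lambda^2$ arcs, we replace it by $\top$. This cannot harm (P). It harms (C) only if all these arcs fail on $\chi$. That event prescribes the colors of more than $\lambda$ vertices, so it has probability at most $2^{-\lambda}\le\eta$.

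\smallskip\noindent\emph{Scalar operations.} For $g=u\vee v$, take $\tilde u\cup\tilde v$, or $\top$ if either is $\top$. Both properties are inherited. For $g=u\wedge v$, if one approximator is $\top$, take the other, and again both are inherited. Otherwise take $\tilde u\cap\tilde v$. Then (C) is inherited, and (P) can fail only if two distinct arcs, one from each operand, hold on $\pi$. Opposite arcs cannot both hold, so the two arcs span at least three vertices. There are at most $\lambda^4$ pairs, and the bound follows.

\smallskip\noindent\emph{Entries of a product.} Let $g=\bigvee_i(u_i\wedge v_i)$ have level $j$, so that its operands have level at most $j-1$. A \emph{term} is a set of arcs obtained by choosing an $i$ and one arc from each of $\tilde u_i$ and $\tilde v_i$, where $\top$ contributes no arc. A term holds if all its arcs hold. We discard the terms made of two opposite arcs, since they never hold on $\pi$. Let $N$ be the event that no term holds on $\chi$. Put $\tilde g=\top$ if $\Pr[N]\le\eta$, and otherwise
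\[
\tilde g=\{e:\Pr[e\text{ holds on }\chi\text{ and }N\text{ occurs}]\le\eta\}.
\]
If (C) is true for the operands, then $g=1$ outside $N$. So the new failure probability of (C) is at most $n(n-1)\eta$, and at most $n^2\eta$ after the possible replacement by $\top$.

For (P), assume that $\tilde g\ne\top$. Let $\bar\tau$ be the transitive closure of a term $\tau$, and call $\tau$ \emph{bad} if $\bar\tau\cap\tilde g=\emptyset$. If $g=1$ on $\pi$ and (P) is true for the operands, some term $\tau$ holds at level $j-1$. Then all arcs of $\bar\tau$ hold at level $j$. Hence (P) can fail only if a bad term holds on $\pi$. No term is empty, since $\Pr[N]>0$, and the arc of a one-arc term belongs to $\tilde g$. So a bad term has two arcs and spans three or four vertices. It suffices to show that there are $\BO{\lambda^4}$ bad terms.

The sunflower lemma~\cite{ER} states that, among more than $q!\,(t-1)^q$ distinct sets of size $q$, there are $t$ whose pairwise intersections all equal one set $Z$. A set of at most four vertices carries $\BO{1}$ terms. So if the number of bad terms exceeds a suitable constant times $\lambda^4$, there are $7\lambda$ bad terms whose vertex sets are distinct, have equal size, and intersect pairwise in one set $Z$.

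For each of them, at most one arc of $\bar\tau$ lies inside $Z$. Indeed, either $\tau$ spans three vertices and $|Z|\le2$, or $\tau$ consists of two disjoint arcs and $Z$ misses an endpoint. As $|Z|\le3$, there are at most seven possibilities for the set of arcs of $\bar\tau$ inside $Z$. Keep $\lambda$ terms for which this set is the same, and call it $F$.

Fix any coloring of $Z$ on which all arcs of $F$ hold. For each kept term $\tau$, it extends to a coloring on which $\tau$ holds: give a vertex outside $Z$ color $1$ exactly when it is reachable in $\tau$ from a vertex of $Z$ of color $1$. The kept terms have disjoint vertex sets outside $Z$. Conditionally on the coloring of $Z$, they therefore hold independently, each with probability at least $1/16$, and $N$ has probability at most $\eta$. If $F=\emptyset$, this gives $\Pr[N]\le\eta$, contrary to $\tilde g\ne\top$. If $F=\{e\}$, it gives $e\in\tilde g$, although the terms are bad. Both cases are impossible.
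\end{proof}

\begin{theorem}\label{thm:lb}
A randomized monotone program with at most $\rho$ rounds that computes the transitive closure of $n$-vertex graphs has size
\[
\Sigma=\BOM{\frac{n^3}{8^\rho\log^4n}}.
\]
For every $\rho\ge2$, there is such a program of size $\BO{\rho n^2+n^3\log^3n/8^\rho}$.
\end{theorem}
\begin{proof}
For the lower bound we may assume that $n$ is large, $\Sigma\le n^3$, and $h\le n$, since otherwise it is trivial. By averaging, fix a deterministic program whose error probabilities on the two tests add up to at most $1/10$. Assign approximators by Lemma~\ref{lem:approx}. Property (C) is true for all values except with probability $\Sigma n^2\eta\le1/n$.

Let $g$ be the output for a pair $(s,t)$. Suppose that $\tilde g$ is $\top$ or contains an arc other than $(s,t)$. Given $\chi(s)=1$ and $\chi(t)=0$, such an approximator holds with probability at least $1/2$. The program would then wrongly report a path from $s$ to $t$ with probability at least $1/8-1/n>1/10$. Hence $\tilde g\subseteq\{(s,t)\}$ for every output.

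On the path test, $\pi_h$ is $2^\rho+1$ steps after $\pi_1$. So the approximator of the output for $(\pi_1,\pi_h)$ does not hold at any level up to $\rho$. Whenever the program is correct on $\pi$, property (P) thus fails for some value. Considering the first such value gives $\Sigma\cdot\BO{\lambda^4(h/n)^3}\ge9/10$, and the bound follows from $h\le3\cdot2^\rho$.

The upper bound is the hub method of~\cite{UY}. Let $t=2^{\rho-2}$, and compute $B=(I\vee A)^t$ with $\rho-2$ squarings. Draw a set $U$ by $\lceil4n\ln n/t\rceil$ independent uniform choices of a vertex. Fix a simple path for each reachable pair. With probability at least $1-1/n$, any $t$ consecutive vertices on any of these paths include a vertex of $U$. Compute the reflexive transitive closure $C$ of the submatrix $B[U,U]$ with $\BO{|U|^3}$ scalar operations. The answer is $B\vee B[V,U]\,C\,B[U,V]$, which takes two more rounds.
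\end{proof}

Mapping finite values to $1$ and $\infty$ to $0$ turns a straight-line program for distances that uses $\min$, $+$ and min-plus products into a monotone program for transitive closure. So no such program achieves Theorem~\ref{thm:minplus}. On the TCU we obtain the following separation.

\begin{corollary}\label{cor:sep}
Fix $0<\delta\le1/4$, and let $n=\sqrt m$ and $m^{1+\delta}\le\ell\le m^{3/2-\delta}$. In the $(m,\ell)$-TCU model, transitive closure can be computed with high probability in time $\BO{\ell}$, while the fastest monotone program, deterministic or randomized, takes time $\BT{\ell\log m}$.
\end{corollary}
\begin{proof}
The first claim is Corollary~\ref{cor:one}, and repeated squaring takes $\BO{\ell\log m}$ time. A program with at least $(\delta/3)\log_2n$ rounds pays $\BOM{\ell\log m}$ in latency. With fewer rounds, Theorem~\ref{thm:lb} gives size $\BOM{n^{3-\delta}/\log^4n}$. This is $\BOM{\ell\log m}$ because $\ell\le n^{3-2\delta}$.
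\end{proof}

The separation persists if the unit computes only Boolean products, since the power sums of Section~\ref{sec:witness} can be replaced by isolation. Take $\Delta=2$ and draw $\BO{c\log n}$ subsets $Y\subseteq V$, each vertex being included with probability $1/c$. For each block $J$, subset $Y$ and bit position, use the left operand obtained by restricting $X$ to the columns in $J\cap Y$ that have this bit set. With high probability, for every easy pair some $Y$ contains the smallest witness and no other witness of its block. The Boolean products then spell out its number, so it suffices to check all spelled numbers and keep the least true witness. For $n=\sqrt m$, these $\BO{\log^4n}$ operands fit in one tall call.

\section{Conclusion}

We have shown that $\BO{1/\epsilon}$ matrix products and $\BO{n^{2+\epsilon}}$ further randomized time suffice for three path problems. Tall integer products are enough for transitive closure and unweighted undirected APSD, and square min-plus products are enough for directed graphs with nonnegative integer lengths. Monotone straight-line programs need $\BOM{\log n}$ rounds of products even to reach size $n^{3-\epsilon}$. Some questions remain open:
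\begin{itemize}
\item Is the exponent $2+\BO{1/k}$ the best possible for $k$ products? Do $\BO{\log\log n}$ products and $\BTO{n^2}$ time suffice?
\item Can the sources be chosen deterministically?
\item Can the factor $\log^2n$ in the Strassen-like bound of Theorem~\ref{thm:tcu} be removed? It comes only from finding smallest witnesses.
\item Can Gaussian elimination on a $\sqrt m\times\sqrt m$ matrix be done with $\BO{1}$ calls and $\BO{m^{1+\epsilon}}$ other work? Our method follows one path for each pair of vertices, so it does not apply to sums over all paths.
\end{itemize}

\end{document}
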